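\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
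\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimal control of CBF equations beyond cubic absorption]{Optimal control of convective Brinkman-Forchheimer equations beyond cubic absorption: the maximum principle and thresholds for the adjoint system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{convective Brinkman-Forchheimer equations, Pontryagin's maximum principle, adjoint system, non-uniqueness}
\subjclass[2020]{49K20, 35Q35, 35A02, 76D55}

\begin{abstract}
Fast incompressible flow in a porous medium is modelled by the convective Brinkman-Forchheimer (CBF) equations
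$$\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu+\nabla\pi=\f,\quad \nabla\cdot\bu=0.$$
We study the distributed optimal control of weak solutions on smooth bounded domains, with a tracking and enstrophy functional and a convex control cost. We prove first order necessary conditions of optimality for every $r\geq1$ in two dimensions, and for every $r>3$ (and $r=3$ with $4\beta\mu>1$) in three dimensions. The multiplier is a weakly continuous finite energy solution of the adjoint system. We then ask whether this system has a unique solution, continuous in $L^2$. Let $\A$ be the Stokes operator and $0\leq s\leq1$, and take forces in $L^2(0,T;D(\A^{-s/2}))$ and initial data in $D(\A^{(1-s)/2})$. In two dimensions the answer is affirmative for all such data if and only if $s(r-1)\leq2$. In three dimensions, for $s=0$ and $r>3$, it is affirmative if and only if $r\leq5$. Above these thresholds we construct a problem, with a nonsmooth control cost, that has a unique optimal pair whose adjoint system has infinitely many finite energy solutions, none of them continuous in $L^2$.
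\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The convective Brinkman-Forchheimer (CBF) equations are the Navier-Stokes equations supplemented by the drag that a porous matrix exerts on the fluid. This paper concerns their optimal control when the drag grows rapidly with the velocity. Let $\OO\subset\R^d$, $d\in\{2,3\}$, be a smooth bounded domain and let $Q=(0,T)\times\OO$. The velocity $\bu$ and the pressure $\pi$ satisfy
\begin{equation}\label{cbf}
\left\{
\begin{aligned}
&\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu+\nabla\pi=\f+\D\U,\quad \nabla\cdot\bu=0\ \text{ in } Q,\\
&\bu=\mathbf{0}\ \text{ on }(0,T)\times\partial\OO,\qquad \bu(0)=\bu_0 .
\end{aligned}
\right.
\end{equation}
Here $\mu>0$, $\alpha\geq0$ and $\beta>0$ are the Brinkman, Darcy and Forchheimer coefficients, $\f$ is a given force, and the control $\U$ acts through a bounded linear operator $\D$. Throughout the paper the absorption exponent $r$ satisfies
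\begin{equation}\label{range}
d=2,\ r\geq1;\qquad\text{or}\qquad d=3,\ r>3;\qquad\text{or}\qquad d=r=3,\ 4\beta\mu>1.
\end{equation}

We first recall what is known about the state equation. Weak solutions were constructed in \cite{AO}. For their uniqueness and the energy equality we refer to \cite{KZ,FHR,GM1}, and for the role of the constant $4\beta\mu$ to \cite{HR}. Higher regularity is delicate under the no-slip condition, because the pressure does not drop out when one tests with $-\Delta\bu$. In three dimensions and for $r>3$, it was obtained by Kalantarov and Zelik \cite{KZ} for autonomous forces and by Stone and Zelik \cite{SZ} for forces in $L^2(Q)$.

For the optimal control of the Navier-Stokes equations, see \cite{AT,Fu}. Our starting point is the main theorem of Mohan \cite[Theorem 4.1]{Mo}. For $d=2$, $r\in\{1,2,3\}$ and finite energy data, it states that the adjoint system of an optimal pair has a unique weak solution $\p$, continuous in $L^2$, and that $-\D^*\p\in\partial h(\U^*)$, where $h$ is the control cost. The proof differentiates the control-to-state map, and \cite[Remark 4.4]{Mo} explains that this could not be done for $r>3$. Two later works are closest to ours. Kinra and Cipriano \cite{KC} treat $d=r=3$ with $2\beta\mu>1$ and controls in $L^2(Q)$; their theorem provides a weak adjoint state, without a claim of uniqueness. Gautam and Mohan \cite{GM2} prove a maximum principle for strong solutions on the torus, for $r>1$ in two dimensions and for $3\leq r\leq5$ in three dimensions (with $2\beta\mu\geq1$ if $r=3$).

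We show that for large $r$ the two parts of Mohan's theorem behave differently. The optimality condition holds in the whole range \eqref{range}, for finite energy data and for any proper, convex, lower semicontinuous $h$. The uniqueness and continuity of the adjoint state depend on the regularity of the data, which we measure by an index $s\in[0,1]$. The value $s=1$ is the setting of \cite{Mo}, and $s=0$ means forces in $L^2(Q)$ and initial data in $H^1_0$. Both properties hold if $d=2$ and $s(r-1)\leq2$, and also if $d=3$, $s=0$ and $3<r\leq5$. Both can fail as soon as
\begin{equation}\label{super}
(2s+d-2)(r-1)>4 .
\end{equation}
Thus, in the setting of \cite{Mo}, the full conclusion of \cite[Theorem 4.1]{Mo} is true for all data exactly when $r\leq3$. For every $r>3$, the differentiability lemma on which it rests is false as well.

The rest of the paper is arranged as follows. Section \ref{sec2} fixes the functional setting, and Section \ref{sec3} introduces the control problem and the adjoint system. In Section \ref{sec4} we prove the maximum principle (Theorem \ref{main}). We borrow from \cite{KC} the use of a regularized adjoint equation for the difference of two states. This yields one multiplier for each variation, and a minimax argument then gives a common one. Section \ref{sec5} contains the well-posedness result (Theorem \ref{wp}); its three dimensional part is a short consequence of \cite{SZ}. In Section \ref{sec6} we construct the counterexample (Theorem \ref{ill}) and deduce the thresholds (Corollary \ref{sharp}).

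\section{Mathematical Formulation}\label{sec2}

\subsection{Function spaces}
Let $\HH$ and $\V$ be the closures of the smooth, compactly supported, divergence free fields in $L^2(\OO;\R^d)$ and $H^1_0(\OO;\R^d)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, $\|\cdot\|_q$ for the norm of $L^q$ in space, $\|\y\|_\V=\|\nabla\y\|$, and $\langle\cdot,\cdot\rangle$ for duality pairings. Put
$$m=\max\{4,r+1\},\qquad \E=\V\cap L^m(\OO),\qquad \X_q=L^2(0,T;\V)\cap L^q(Q).$$
Note that $\E=\V$ if $d=2$ or $r\leq5$. If $d=2$, Ladyzhenskaya's inequality $\|\y\|_4^2\leq C\|\y\|\|\y\|_\V$ gives $L^\infty(0,T;\HH)\cap L^2(0,T;\V)\subset\X_4$.

We use the classical \emph{chain rule} (see \cite{Li}, \cite[Chapter II]{CV}). Let $2\leq q<\infty$ and let $\y,\z\in\X_q$ have time derivatives in $L^2(0,T;\V')+L^{q'}(Q)$, when tested against $\V\cap L^q(\OO)$. Then $\y,\z\in C([0,T];\HH)$, and $(\y,\z)$ is absolutely continuous with derivative $\langle\partial_t\y,\z\rangle+\langle\partial_t\z,\y\rangle$.

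\subsection{Linear and bilinear operators}
Let $\mathcal{P}$ be the Helmholtz-Hodge projection and $\A=-\mathcal{P}\Delta$ the Stokes operator. For $0\leq s\leq1$, let $\V_s=D(\A^{s/2})$ and let $\V_{-s}$ be its dual. Then $\V_0=\HH$, $\V_1=\V$, and
\begin{equation}\label{sob}
\V_s\subset H^s(\OO)\subset L^{2d/(d-2s)}(\OO),\qquad 0\leq s<1 .
\end{equation}
For $\bv,\y,\z\in\V$, set $\langle\B(\bv,\y),\z\rangle=b(\bv,\y,\z)=\int_\OO(\bv\cdot\nabla)\y\cdot\z\dd x$ and $\B(\bv)=\B(\bv,\bv)$. Recall that $b(\bv,\y,\z)=-b(\bv,\z,\y)$.

\subsection{Nonlinear operator}
Let $\mathcal{C}(\bu)=\mathcal{P}(|\bu|^{r-1}\bu)$, and let $M(\xi)$ be the Jacobian matrix of the map $\xi\mapsto|\xi|^{r-1}\xi$ on $\R^d$. It is symmetric, continuous in $\xi$, homogeneous of degree $r-1$, and
$$|\xi|^{r-1}I\leq M(\xi)\leq r|\xi|^{r-1}I .$$
We have $\mathcal{C}'(\bu)\y=\mathcal{P}(M(\bu)\y)$.

\subsection{Abstract formulation and global solvability}
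For $\bu_0\in\HH$ and $\F\in L^2(0,T;\V')$, a \emph{weak solution} of
\begin{equation}\label{state}
\partial_t\bu+\mu\A\bu+\B(\bu)+\alpha\bu+\beta\mathcal{C}(\bu)=\F,\qquad\bu(0)=\bu_0,
\end{equation}
is a function $\bu\in C([0,T];\HH)\cap\X_m$ that satisfies \eqref{state} with test functions from $\E$. Such a solution exists by the Galerkin method \cite{AO,GM1}, and the chain rule gives
\begin{equation}\label{stateest}
\sup_t\|\bu(t)\|^2+\|\bu\|_{L^2(0,T;\V)}^2+\|\bu\|_{L^{r+1}(Q)}^{r+1}\leq C\big(\|\bu_0\|^2+\|\F\|_{L^2(0,T;\V')}^2\big).
\end{equation}
Its uniqueness is recalled at the end of this section.

\subsection{The linearized system}
We call $(\bv,N)$ a \emph{coefficient pair} if $\bv\in\X_m$, $N\in L^{m/(m-2)}(Q)$ is a symmetric nonnegative matrix field, and $N\geq|\bv|^{r-1}I$ in case $r\geq3$. We define
\begin{gather*}
a_{\bv,N}(\y,\z)=\mu(\nabla\y,\nabla\z)+\alpha(\y,\z)+b(\bv,\y,\z)-b(\y,\z,\bv)+\beta\int_\OO N\y\cdot\z\dd x,\\
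[\y]_N^2=\|\y\|_\V^2+\int_\OO N\y\cdot\y\dd x,\qquad
\mathcal{E}_N(\y)=\sup_{t\in[0,T]}\|\y(t)\|^2+\int_0^T[\y]_N^2\dd t .
\end{gather*}
By H\"older's inequality, $\int_0^Ta_{\bv,N}\dd t$ is a bounded form on $\X_m\times\X_m$. For a weak solution $\bu$ we abbreviate $a_\bu=a_{\bu,M(\bu)}$. The linearization of \eqref{state} at $\bu$ is
\begin{equation}\label{lin}
\partial_t\w+a_\bu(\w,\cdot)=\g .
\end{equation}

\begin{lemma}\label{coer}
There is $c_0>0$ such that, for every coefficient pair and a.e.\ $t$,
\begin{equation}\label{garding}
a_{\bv,N}(\y,\y)\geq c_0[\y]_N^2-\Theta(t)\|\y\|^2\qquad\text{whenever }\y\in\V,\ [\y]_N<\infty .
\end{equation}
Here $\Theta=C\|\bv\|_4^4$ if $d=2$ and $r\leq3$. In all other cases $\Theta$ is a constant depending only on $\mu,\beta,r$. Consequently, if $\y\in\X_m$ solves $\partial_t\y+a_{\bv,N}(\y,\cdot)=\g_1+\g_2$ with $\g_1\in L^2(0,T;\V')$ and $\g_2\in L^2(0,T;\HH)$, then
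\begin{equation}\label{energy}
\mathcal{E}_N(\y)\leq C\big(\|\y(0)\|^2+\|\g_1\|_{L^2(0,T;\V')}^2+\|\g_2\|_{L^1(0,T;\HH)}^2\big),
\end{equation}
where $C$ depends only on $c_0$ and on an upper bound for $\int_0^T\Theta\dd t$. The same estimate holds for the backward equation with the transposed form.
\end{lemma}

\begin{proof}
Since $b(\bv,\y,\y)=0$, we only need to absorb $\int_\OO|\bv||\y||\nabla\y|\dd x$. If $d=2$, this is at most
$$C\|\bv\|_4\|\y\|^{1/2}\|\y\|_\V^{3/2}\leq\tfrac\mu2\|\y\|_\V^2+C\|\bv\|_4^4\|\y\|^2 .$$
If $r>3$, use $|\bv||\y||\nabla\y|\leq\frac\mu2|\nabla\y|^2+\frac1{2\mu}|\bv|^2|\y|^2$ and $\frac1{2\mu}|\bv|^2\leq\frac\beta2|\bv|^{r-1}+C$. If $r=3$ and $4\beta\mu>1$, use $|\bv||\y||\nabla\y|\leq(4\beta\mu)^{-1/2}(\mu|\nabla\y|^2+\beta|\bv|^2|\y|^2)$. This proves \eqref{garding}. The chain rule and Gronwall's inequality give \eqref{energy}.
\end{proof}

Let $\bu_1,\bu_2$ be weak solutions with forces $\F_1,\F_2$, and put
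\begin{equation}\label{secant}
\y=\bu_1-\bu_2,\qquad\bv=\tfrac12(\bu_1+\bu_2),\qquad N=\int_0^1M(\bu_2+\theta\y)\dd\theta .
\end{equation}
By Jensen's inequality, $(\bv,N)$ is a coefficient pair. Since $\B(\bu_1)-\B(\bu_2)=\B(\bv,\y)+\B(\y,\bv)$ and $N\y=|\bu_1|^{r-1}\bu_1-|\bu_2|^{r-1}\bu_2$, we have
\begin{equation}\label{diff}
\partial_t\y+a_{\bv,N}(\y,\cdot)=\F_1-\F_2,\qquad N\y\cdot\y\geq2^{1-r}|\y|^{r+1}.
\end{equation}
Hence \eqref{energy} applies to $\y$. In particular, the weak solution is unique. It also depends continuously on $\F$ in the norm of $\X_m$; for $r\leq 3$ and $d=2$ we use here \eqref{stateest} and Ladyzhenskaya's inequality.

\section{Optimal Control Problem}\label{sec3}

Let $\UU$ be a separable Hilbert space. We are given $\bu_0,\bu^f\in\HH$, $\bu_d\in L^2(0,T;\HH)$, $\f\in L^2(0,T;\V')$ and $\D\in\mathcal{L}(\UU,\V')$, with adjoint $\D^*\in\mathcal{L}(\V,\UU)$.

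\begin{hypothesis}\label{hyp}
The function $h:\UU\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous.
\end{hypothesis}

No growth condition is imposed, so closed convex control constraints are included. For $\U\in L^2(0,T;\UU)$, let $\bu_\U$ be the weak solution of \eqref{state} with $\F=\f+\D\U$, and let $\mathcal{H}(\U)=\int_0^Th(\U(t))\dd t\in(-\infty,+\infty]$. With the cost functional of \cite{Mo},
$$\mathscr{J}(\U)=\frac12\int_0^T\big(\|\bu_\U-\bu_d\|^2+\|\nabla\times\bu_\U\|^2\big)\dd t+\mathcal{H}(\U)+\frac12\|\bu_\U(T)-\bu^f\|^2,$$
we consider
\begin{equation}\label{P}\tag{P}
\min\{\mathscr{J}(\U):\U\in L^2(0,T;\UU)\}.
\end{equation}
Recall that $\|\nabla\times\y\|=\|\y\|_\V$ on $\V$. If $\U^*$ is a (local) minimizer with finite cost and $\bu^*=\bu_{\U^*}$, we call $(\bu^*,\U^*)$ a \emph{(locally) optimal pair}. When $h$ has a coercive quadratic lower bound, optimal pairs exist by the direct method, as in \cite[Section 3]{Mo}. We shall not need this fact.

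\subsection{The adjoint system}
Let $\bu$ be a weak solution of \eqref{state}, $\g\in L^2(0,T;\V')$ and $\p_T\in\HH$. The adjoint system is
\begin{equation}\label{adj}
-\partial_t\p+\mu\A\p+(\B'(\bu))^*\p+\alpha\p+\beta\mathcal{C}'(\bu)\p=\g,\qquad\p(T)=\p_T .
\end{equation}

\begin{definition}\label{weak}
A \emph{weak solution} of \eqref{adj} is a weakly continuous function $\p:[0,T]\to\HH$ in $L^2(0,T;\V)$ such that $\mathcal{E}_{M(\bu)}(\p)<\infty$ and, for all $t\in[0,T]$ and $\z\in\E$,
\begin{equation}\label{weakform}
(\p(t),\z)+\int_t^Ta_\bu(\z,\p)\dd t'=(\p_T,\z)+\int_t^T\langle\g,\z\rangle\dd t' .
\end{equation}
It satisfies the \emph{energy equality} if, for all $t\in[0,T]$,
\begin{equation}\label{ee}
\|\p(t)\|^2+2\int_t^Ta_\bu(\p,\p)\dd t'=\|\p_T\|^2+2\int_t^T\langle\g,\p\rangle\dd t' .
\end{equation}
Weak solutions of \eqref{lin} are defined in the same way, forward in time.
\end{definition}

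Since $|\bu||\p|\in L^2(Q)$, the integrands in \eqref{ee} are integrable. However, $\p$ need not lie in $\X_m$, so the chain rule may not apply to it. As in \cite{KC}, we therefore regularize.

\begin{lemma}\label{reg}
For every coefficient pair $(\bv,N)$ and every $\varepsilon>0$, there is $\p\in C([0,T];\HH)\cap\X_m$ such that
$$-\partial_t\p+a_{\bv,N}(\cdot,\p)+\varepsilon\mathcal{P}(|\p|^{m-2}\p)=\g,\qquad\p(T)=\p_T .$$
It satisfies $\mathcal{E}_N(\p)+\varepsilon\|\p\|_{L^m(Q)}^m\leq C(\|\p_T\|^2+\|\g\|_{L^2(0,T;\V')}^2)$, where $C$ has the same dependence as in \eqref{energy}.
\end{lemma}

\begin{proof}
Take Galerkin approximations $\p_j$ in the separable space $\E$. By \eqref{garding} they satisfy the stated bound, so they are bounded in $\X_m$. For each basis element $\z$, the functions $(\p_j(\cdot),\z)$ are equicontinuous. Hence a subsequence converges weakly in $\X_m$ and weakly in $\HH$ at every time. As $\V\subset\HH$ is compact, it converges strongly in $L^2(Q)$, which identifies the weak limit of $|\p_j|^{m-2}\p_j$. The other terms are linear and bounded on $\X_m$. The limit is continuous by the chain rule.
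\end{proof}

\begin{lemma}\label{comp}
Let $(\bv_j,N_j)$ be coefficient pairs with $\bv_j\to\bu$ in $L^4(Q)$ and $N_j\to M(\bu)$ in $L^{m/(m-2)}(Q)$. Let $\p_j:[0,T]\to\HH$ belong to $L^2(0,T;\V)$, with $\mathcal{E}_{N_j}(\p_j)\leq K$. Assume that for all $t$ and all $\z\in\E$,
$$(\p_j(t),\z)+\int_t^Ta_{\bv_j,N_j}(\z,\p_j)\dd t'\longrightarrow(\p_T,\z)+\int_t^T\langle\g,\z\rangle\dd t' .$$
Then a subsequence converges, weakly in $L^2(0,T;\V)$ and weakly in $\HH$ at every time, to a weak solution $\p$ of \eqref{adj} with $\mathcal{E}_{M(\bu)}(\p)\leq K$. The analogous statement holds for \eqref{lin}.
\end{lemma}

\begin{proof}
We may assume that $\p_j\rightharpoonup\p$ in $L^2(0,T;\V)$. The matrix square root is $\frac12$-H\"older continuous, so $N_j^{1/2}\to M(\bu)^{1/2}$ in $L^{2m/(m-2)}(Q)$. It follows that $N_j^{1/2}\z\to M(\bu)^{1/2}\z$ strongly in $L^2(Q)$, and that the bounded sequence $N_j^{1/2}\p_j$ converges weakly in $L^2(Q)$ to $M(\bu)^{1/2}\p$. The convective terms are products of $\nabla\p_j$ with $\bv_j\otimes\z$, and the latter converges strongly in $L^2(Q)$. Hence $\int_t^Ta_{\bv_j,N_j}(\z,\p_j)\dd t'\to\int_t^Ta_\bu(\z,\p)\dd t'$.

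Therefore $(\p_j(t),\z)$ converges for every $t$, and the limit is continuous in $t$. Since $\E$ is dense in $\HH$, the function $\p$ has a weakly continuous representative with $\p_j(t)\rightharpoonup\p(t)$ for all $t$, and \eqref{weakform} holds. The bound follows by weak lower semicontinuity.
\end{proof}

If $\varepsilon\|\p\|_{L^m(Q)}^m\leq K$, then H\"older's inequality gives
\begin{equation}\label{small}
\varepsilon\int_Q|\p|^{m-1}|\y|\leq\varepsilon^{1/m}K^{1-1/m}\|\y\|_{L^m(Q)} .
\end{equation}
Taking $(\bv,N)=(\bu,M(\bu))$ and letting $\varepsilon\to0$, we see from the two lemmas that \emph{\eqref{adj} always has a weak solution}.

\section{First Order Necessary Conditions of Optimality}\label{sec4}

The \emph{adjoint system of a pair} $(\bu^*,\U^*)$ is \eqref{adj} with
\begin{equation}\label{data}
\bu=\bu^*,\qquad\g=\bu^*-\bu_d+\A\bu^*,\qquad\p_T=\bu^*(T)-\bu^f .
\end{equation}

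\begin{theorem}[Maximum principle]\label{main}
Assume \eqref{range} and Hypothesis \ref{hyp}, and let $(\bu^*,\U^*)$ be a locally optimal pair for \eqref{P}. Then the system \eqref{adj}, \eqref{data} has a weak solution $\p$ such that
\begin{equation}\label{pmp}
-\D^*\p(t)\in\partial h(\U^*(t))\qquad\text{for a.e. }t\in[0,T].
\end{equation}
\end{theorem}

Put $\ell(\y)=\int_0^T\langle\g,\y\rangle\dd t+(\p_T,\y(T))$. For any control $\U$, with $\y=\bu_\U-\bu^*$, expanding the squares gives
\begin{equation}\label{expand}
\mathscr{J}(\U)-\mathscr{J}(\U^*)=\ell(\y)+\mathcal{H}(\U)-\mathcal{H}(\U^*)+\frac12\int_0^T(\|\y\|^2+\|\y\|_\V^2)\dd t+\frac12\|\y(T)\|^2 .
\end{equation}
Let $\mathscr{U}$ be the convex set of controls on which $\mathcal{H}$ is finite. For $\p\in L^2(0,T;\V)$ and $\W\in\mathscr{U}$, define
$$\Phi(\p,\W)=\int_0^T\langle\D(\W-\U^*),\p\rangle\dd t+\mathcal{H}(\W)-\mathcal{H}(\U^*).$$
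We first treat one variation at a time.

\begin{lemma}\label{one}
There is $K<\infty$ such that for every $\W\in\mathscr{U}$, some weak solution $\p$ of \eqref{adj}, \eqref{data} satisfies $\mathcal{E}_{M(\bu^*)}(\p)\leq K$ and $\Phi(\p,\W)\geq0$.
\end{lemma}

\begin{proof}
For $0<\tau<1$, let $\bu_\tau$ be the state of $\U^*+\tau(\W-\U^*)$. Let $(\bv_\tau,N_\tau)$ be the pair \eqref{secant} associated with $\bu_\tau$ and $\bu^*$. By \eqref{diff}, the quotient $\y_\tau=(\bu_\tau-\bu^*)/\tau\in\X_m$ solves
\begin{equation}\label{quot}
\partial_t\y_\tau+a_{\bv_\tau,N_\tau}(\y_\tau,\cdot)=\D(\W-\U^*),\qquad\y_\tau(0)=\mathbf{0}.
\end{equation}
As $\tau\to0$, we have $\bu_\tau\to\bu^*$ in $\X_m$. Hence $\bv_\tau\to\bu^*$ in $L^4(Q)$. Since $M$ is continuous with growth of order $r-1\leq m-2$, also $N_\tau\to M(\bu^*)$ in $L^{m/(m-2)}(Q)$. By \eqref{energy}, $\mathcal{E}_{N_\tau}(\y_\tau)$ stays bounded. Local optimality, \eqref{expand} and the convexity of $\mathcal{H}$ give, for small $\tau$,
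\begin{equation}\label{varineq}
0\leq\ell(\y_\tau)+\mathcal{H}(\W)-\mathcal{H}(\U^*)+O(\tau).
\end{equation}

Let $\p_\tau$ be given by Lemma \ref{reg} for $(\bv_\tau,N_\tau)$ and $\varepsilon=\tau^m$. For small $\tau$ we have $\|\bv_\tau\|_{L^4(Q)}\leq\|\bu^*\|_{L^4(Q)}+1$, and therefore
$$\mathcal{E}_{N_\tau}(\p_\tau)+\tau^m\|\p_\tau\|_{L^m(Q)}^m\leq K,$$
with $K$ independent of $\tau$ and $\W$. The chain rule applies to $(\y_\tau,\p_\tau)$ and yields
$$\ell(\y_\tau)=\int_0^T\langle\D(\W-\U^*),\p_\tau\rangle\dd t+\tau^m\int_Q|\p_\tau|^{m-2}\p_\tau\cdot\y_\tau .$$
By \eqref{small}, the last term is bounded in modulus by $K^{1-1/m}\|\bu_\tau-\bu^*\|_{L^m(Q)}$, which tends to zero. So \eqref{varineq} gives $\liminf_{\tau\to0}\Phi(\p_\tau,\W)\geq0$. By \eqref{small} again, the regularizing term tends to zero against each fixed $\z\in\E$. Lemma \ref{comp} now provides $\p$.
\end{proof}

The solution in Lemma \ref{one} might depend on $\W$. We cannot exclude this by uniqueness, which is false in general by Theorem \ref{ill}.

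\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal{K}$ be the set of weak solutions of \eqref{adj}, \eqref{data} with $\mathcal{E}_{M(\bu^*)}(\p)\leq K$. It is nonempty and convex, and by Lemma \ref{comp} it is weakly compact in $L^2(0,T;\V)$.

Fan's minimax theorem \cite{Fan} applies to a real function on the product of a compact convex set and a convex set, if it is concave and upper semicontinuous in the first variable and convex in the second. It allows the maximum and the infimum to be interchanged. The function $\Phi$ is affine and weakly continuous in $\p$ and convex in $\W$. Hence, by Lemma \ref{one},
$$\max_{\p\in\mathcal{K}}\inf_{\W\in\mathscr{U}}\Phi(\p,\W)=\inf_{\W\in\mathscr{U}}\max_{\p\in\mathcal{K}}\Phi(\p,\W)\geq0 .$$
Fix a maximizer $\p$ of the left-hand side. Given $w\in\UU$ with $h(w)<\infty$, take $\W=w$ on an arbitrary measurable set of times and $\W=\U^*$ elsewhere. We obtain
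$$(\D^*\p(t),w-\U^*(t))_\UU+h(w)-h(\U^*(t))\geq0\qquad\text{for a.e. }t .$$
The graph of $h$ in $\UU\times\R$ is separable, so the exceptional set can be chosen independently of $w$. This is \eqref{pmp}.
\end{proof}

\begin{remark}
If $h(\U)=\frac12\|\U\|_\UU^2$ on a nonempty closed convex set and $h=+\infty$ outside it, then \eqref{pmp} says that $\U^*(t)$ is the projection of $-\D^*\p(t)$ onto that set.
\end{remark}

\section{Well-posedness of the Adjoint System}\label{sec5}

For $0\leq s\leq1$, we say that the data are \emph{of class $s$} if
$$\bu_0\in\V_{1-s},\qquad\f\in L^2(0,T;\V_{-s}),\qquad\D\in\mathcal{L}(\UU,\V_{-s}).$$
These classes increase with $s$, and class $1$ is the setting of Section \ref{sec3}.

\begin{theorem}\label{wp}
Let the data be of class $s$, and assume that either
\begin{enumerate}
\item[(i)] $d=2$ and $s(r-1)\leq2$, or
\item[(ii)] $d=3$, $s=0$ and $3<r\leq5$.
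\end{enumerate}
Let $\bu=\bu_\U$ with $\U\in L^2(0,T;\UU)$. Then for all $\g\in L^2(0,T;\V')$ and $\p_T\in\HH$, the system \eqref{adj} has exactly one weak solution. It belongs to $C([0,T];\HH)$ and satisfies \eqref{ee}.
\end{theorem}

The main step is an integrability estimate for the state on the critical line $s(r-1)=2$. We split the data as in Tartar's nonlinear interpolation \cite{Ta}, and compare level sets in the spirit of \cite{CP}.

\begin{lemma}\label{integ}
Let $d=2$, $r>3$ and $s=2/(r-1)$. If $\bu_0\in\V_{1-s}$ and $\F\in L^2(0,T;\V_{-s})$, then the weak solution of \eqref{state} belongs to $L^{2(r-1)}(Q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Splitting the data.} Let $\e_j$ be an orthonormal basis of eigenfunctions of $\A$, with eigenvalues $\Lambda_j$. The numbers
$$c_j=\Lambda_j^{-s}\int_0^T|\langle\F,\e_j\rangle|^2\dd t+\Lambda_j^{1-s}|(\bu_0,\e_j)|^2$$
are summable. For $\lambda\geq1$, let $\Pi$ be the spectral projection onto the eigenvalues $\Lambda_j\leq\lambda^{r-1}$, that is, $\Lambda_j^s\leq\lambda^2$. By dominated convergence,
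\begin{equation}\label{low}
\|\Pi\F\|_{L^2(Q)}^2+\|\Pi\bu_0\|_\V^2=\sum_{\Lambda_j^s\leq\lambda^2}\Lambda_j^sc_j=o(\lambda^2)\qquad\text{as }\lambda\to\infty .
\end{equation}
The remainder
$$\omega(\lambda):=\|(I-\Pi)\F\|_{L^2(0,T;\V')}^2+\|(I-\Pi)\bu_0\|^2=\sum_{\Lambda_j>\lambda^{r-1}}\Lambda_j^{s-1}c_j$$
satisfies, because $(r-3)/(r-1)=1-s$,
\begin{equation}\label{high}
\int_1^\infty\lambda^{r-4}\omega(\lambda)\dd\lambda\leq\frac1{r-3}\sum_jc_j<\infty .
\end{equation}
Let $\bar\bu=\bu\min\{1,\lambda/|\bu|\}$. Then $|\dv(\bar\bu\otimes\bar\bu)|\leq C\min\{|\bu|,\lambda\}|\nabla\bu|$. Using dominated convergence once more, we have
\begin{equation}\label{conv}
\|\dv(\bar\bu\otimes\bar\bu)\|_{L^2(Q)}^2=o(\lambda^2),\qquad|\bu\otimes\bu-\bar\bu\otimes\bar\bu|\leq|\bu|^2\mathbf{1}_{\{|\bu|>\lambda\}} .
\end{equation}

\emph{Step 2: A comparison flow.} Let $\z$ solve
$$\partial_t\z+\mu\A\z+\alpha\z+\beta\mathcal{C}(\z)=\F_\lambda:=\Pi\F-\mathcal{P}\dv(\bar\bu\otimes\bar\bu),\qquad\z(0)=\Pi\bu_0 .$$
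This is the forced gradient flow in $\HH$ of the convex functional
$$\Psi(\z)=\tfrac\mu2\|\z\|_\V^2+\tfrac\alpha2\|\z\|^2+\tfrac\beta{r+1}\|\z\|_{r+1}^{r+1}.$$
By \cite[Theorem 3.6]{Br}, it has a solution with $\partial_t\z\in L^2(Q)$ and $\|\partial_t\z\|^2+\frac{\mathrm{d}}{\mathrm{d}t}\Psi(\z)=(\F_\lambda,\partial_t\z)$. Thus $\Psi(\z(t))\leq\Psi(\Pi\bu_0)+\|\F_\lambda\|_{L^2(Q)}^2$. We apply the planar Sobolev inequality
\begin{equation}\label{w11}
\|\psi\|_2\leq C\|\nabla\psi\|_1,\qquad\psi\in W_0^{1,1}(\OO),
\end{equation}
to $|\Pi\bu_0|^{(r+1)/2}$. Since $\V_{1-s}\subset L^{r-1}(\OO)$ by \eqref{sob}, this gives
$$\|\Pi\bu_0\|_{r+1}^{r+1}\leq C\|\Pi\bu_0\|_{r-1}^{r-1}\|\Pi\bu_0\|_\V^2\leq C\|\bu_0\|_{\V_{1-s}}^{r-1}\|\Pi\bu_0\|_\V^2 .$$
From \eqref{low} and \eqref{conv} we conclude that
\begin{equation}\label{zest}
\sup_t\|\z(t)\|_\V^2\leq\epsilon(\lambda)\lambda^2,\qquad\text{where }\epsilon(\lambda)\to0\text{ as }\lambda\to\infty .
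\end{equation}
Next, test the equation for $\bu-\z$ with $\bu-\z$. The pointwise inequality in \eqref{diff} and the second part of \eqref{conv} give
\begin{equation}\label{uz}
\int_Q|\bu-\z|^{r+1}\leq C\widetilde\omega(\lambda),\qquad\widetilde\omega(\lambda):=\omega(\lambda)+\int_{Q\cap\{|\bu|>\lambda\}}|\bu|^4 .
\end{equation}
By \eqref{high}, Fubini's theorem and $\bu\in L^{r+1}(Q)$, we have $\int_1^\infty\lambda^{r-4}\widetilde\omega(\lambda)\dd\lambda<\infty$.

\emph{Step 3: Level sets.} Apply \eqref{w11} to $(|\z(t)|-2\lambda)_+$, and then the Cauchy-Schwarz inequality and \eqref{zest}. For every $t$ we get
$$|\{|\z(t)|>3\lambda\}|\leq C\epsilon(\lambda)\,|\{|\z(t)|>2\lambda\}| .$$
Let $\nu(\lambda)$ be the measure of $\{|\bu|>\lambda\}\subset Q$. Outside the set $\{|\bu-\z|>\lambda\}$, the inequality $|\bu|>4\lambda$ implies $|\z|>3\lambda$, and $|\z|>2\lambda$ implies $|\bu|>\lambda$. Hence, by \eqref{uz}, for large $\lambda$,
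$$\nu(4\lambda)\leq C\epsilon(\lambda)\nu(\lambda)+C\lambda^{-r-1}\widetilde\omega(\lambda).$$
Put $q=2(r-1)$ and choose $\lambda_0$ so large that $C\epsilon(\lambda)\leq\frac12 4^{-q}$ for $\lambda\geq\lambda_0$. Multiply by $\lambda^{q-1}$ and integrate over $(\lambda_0,\lambda_1)$. Since $q-r-2=r-4$, we obtain
$$\int_{4\lambda_0}^{4\lambda_1}\lambda^{q-1}\nu(\lambda)\dd\lambda\leq\frac12\int_{\lambda_0}^{\lambda_1}\lambda^{q-1}\nu(\lambda)\dd\lambda+C,$$
with $C$ independent of $\lambda_1$. Absorbing the part of the right-hand integral above $4\lambda_0$ and letting $\lambda_1\to\infty$ gives $\bu\in L^q(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{wp}]
Existence was shown in Section \ref{sec3}. In both cases $\E=\V$. Let $\p$ be any weak solution.

In case (i), we have $M(\bu)\in L^2(Q)$. For $r\leq3$ this follows from $\bu\in L^4(Q)$. For $r>3$ it follows from Lemma \ref{integ}, since the data are also of class $2/(r-1)$. As $\bu,\p\in\X_4$, the equation gives $\partial_t\p\in L^2(0,T;\V')+L^{4/3}(Q)$.

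In case (ii), we use \cite[Theorem 1.1]{SZ}, after scaling $\mu$ to $1$: if $d=3$, $r>3$, $\bu_0\in\V\cap L^{r+1}(\OO)$ and $\F\in L^2(Q)$, then $\bu\in L^\infty(0,T;\V)$. Since $r\leq5$ and $\V\subset L^6(\OO)$, this result applies and gives $M(\bu)\in L^\infty(0,T;L^{3/2}(\OO))$. So $a_\bu$ is bounded on $\V\times\V$ uniformly in time, and $\partial_t\p\in L^2(0,T;\V')$.

In both cases the chain rule gives continuity and \eqref{ee}. Applying \eqref{ee}, \eqref{garding} and Gronwall's inequality to the difference of two solutions gives uniqueness.
\end{proof}

\section{Ill-posedness of the Adjoint System}\label{sec6}

\begin{theorem}\label{ill}
Assume \eqref{range}, and let $s\in[0,1]$ satisfy \eqref{super}. Take $\bu_0=\mathbf{0}$, $\UU=\HH$ and $\D=I$. Then there are $\f\in L^2(0,T;\V_{-s})$, bounded targets $\bu_d,\bu^f$ and $\kappa>0$ such that \eqref{P}, with $h(\U)=\frac12\|\U\|^2+\kappa\|\U\|$, has a unique optimal pair $(\bu^*,\U^*)$. The state $\bu^*$ is smooth except at one point of $Q$, and:
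\begin{enumerate}
\item[(a)] no weak solution of \eqref{adj}, \eqref{data} belongs to $C([0,T];\HH)$ or satisfies \eqref{ee};
\item[(b)] this system has infinitely many weak solutions, and some of them violate \eqref{pmp};
\item[(c)] the map $\U\mapsto\bu_\U\in C([0,T];\HH)$ is not Gateaux differentiable at $\U^*$.
\end{enumerate}
\end{theorem}

The idea is as follows. Where $|\bu|$ is very large, the potential $M(\bu)$ acts on solutions of \eqref{lin} and \eqref{adj} as a wall. A family of thin walls, slightly misaligned with the streamlines of a vortex, displaces the vortex by $O(\delta)$ and takes only $O(\delta^2)$ of its energy. With steps $\delta_k$ such that $\sum\delta_k=\infty$ and $\sum\delta_k^2$ is small, we can shrink a vortex to a point, or grow one out of a point, almost without loss. This use of many nearby projections is familiar from the quantum Zeno effect \cite{MS} and from examples of divergent products of projections \cite{KM}. The task is to realize it with the linearization of \eqref{state}.

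Throughout this section $r\geq3$, and $\Theta$ in Lemma \ref{coer} is a constant, because \eqref{super} forces $r>3$ when $d=2$. Decreasing $s$ slightly, we may assume $s<1$. We also assume $0\in\OO$.

\subsection{The vortex and the walls}
Let $\mathcal{G}=\frac d2+x\cdot\nabla$. This operator is skew-symmetric on $C_c^\infty(\R^d;\R^d)$ and preserves divergence free fields. The rescaling $\z^\rho(x)=\rho^{-d/2}\z(x/\rho)$ preserves the $L^2$ norm, and $\rho\,\partial_\rho\z^\rho=-(\mathcal{G}\z)^\rho$.

\begin{lemma}\label{walls}
There is a divergence free $\bphi\in C_c^\infty(\R^d;\R^d)$ with $\|\bphi\|=1$ that has the following property. Put $\bet=\mathcal{G}\bphi$. For $0<\delta<\frac12$, there are divergence free fields $\bv_\delta,\widetilde\bphi_\delta$, a field $\n_\delta$ and a function $\pi_\delta$, all smooth and supported in a fixed ball, such that
\begin{gather}
\widetilde\bphi_\delta=\mathbf{0}\ \text{ on }\supp\bv_\delta,\qquad\|\bphi-\widetilde\bphi_\delta\|\leq C\delta^2,\qquad\|\nabla\widetilde\bphi_\delta\|\leq C\delta^{-5},\label{W1}\\
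|\bv_\delta|\geq1\ \text{ on }\supp\n_\delta,\qquad\|\bet-\n_\delta-\nabla\pi_\delta\|\leq C\delta,\qquad\|\n_\delta\|\leq C\delta^{-4},\label{W2}\\
\|\nabla^i\bv_\delta\|_\infty\leq C\delta^{-5i},\qquad i=0,1,2.\label{W3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: A family of circles.} The function
$$\Gamma(\xi_1,\xi_2)=\int_0^{2\pi}\frac{\cos\vartheta+\xi_1}{(1+\xi_1\cos\vartheta)^{d-2}(1+\xi_2\cos\vartheta)^2}\dd\vartheta$$
satisfies $\Gamma(0,0)=0$ and $\partial_{\xi_2}\Gamma(0,0)=-2\pi$. By the implicit function theorem and local solvability of ordinary differential equations, there is a smooth function $c$ on some interval $[0,R_0]$ with $c(0)=1$, $c'(0)=0$ and
\begin{equation}\label{ode}
\Gamma(R/c(R),c'(R))=0,\qquad|c'(R)|<\tfrac12,\qquad R<\tfrac12c(R).
\end{equation}
The circles $(X,Z)=(c(R)+R\cos\vartheta,R\sin\vartheta)$, $0<R<R_0$, are strictly nested and lie in $\{X>0\}$. The Jacobian of $(R,\vartheta)\mapsto(X,Z)$ is $R(1+c'\cos\vartheta)>0$, and $\nabla_{X,Z}R=(\cos\vartheta,\sin\vartheta)/(1+c'\cos\vartheta)$.

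If $d=2$, put $x=(X,Z)$, $\chi=R$, $\Sigma=(0,R_0)$ and $\e=\nabla^\perp R$. If $d=3$, put $x=(X\cos\varphi,X\sin\varphi,Z)$, $\chi=(R,\varphi)$, $\Sigma=(0,R_0)\times(-1,1)$ and $\e=\nabla R\times\nabla\varphi$. In both cases $(\chi,\vartheta)\in\Sigma\times\R/2\pi\mathbb{Z}$ are coordinates on a bounded open subset of $\R^d$. The field $\e$ is tangent to the circles $\chi=\text{const}$, and $\psi(\chi)\e$ is divergence free for every $\psi\in C_c^\infty(\Sigma)$. Moreover,
$$|\e|=\frac{X^{2-d}}{1+c'\cos\vartheta},\qquad\mathrm{d}x=X^{d-2}R(1+c'\cos\vartheta)\dd\chi\dd\vartheta,\qquad x\cdot\nabla R=\frac{c\cos\vartheta+R}{1+c'\cos\vartheta}.$$
Hence $\int\psi(\chi)|\e|^2\,x\cdot\nabla R\dd x=\int_\Sigma\psi\,Rc^{3-d}\,\Gamma(R/c,c')\dd\chi$. Also $x\cdot\nabla\varphi=0$ if $d=3$. So \eqref{ode} gives
\begin{equation}\label{cancel}
\int\psi(\chi)|\e|^2\,x\cdot\nabla\chi_j\dd x=0\qquad\text{for all }\psi\in C_c^\infty(\Sigma),\ 1\leq j\leq d-1 .
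\end{equation}

\emph{Step 2: The vortex.} Fix $\psi_0\in C_c^\infty(\Sigma)$ such that $\bphi=\psi_0(\chi)\e$ has norm one. Let $\mathcal{S}=\chi^{-1}(\supp\psi_0)$, which contains $\supp\bet$. For $\psi\in C_c^\infty(\Sigma)$, skew-symmetry and \eqref{cancel} give
$$2(\bet,\psi\e)=(\mathcal{G}(\psi_0\e),\psi\e)-(\psi_0\e,\mathcal{G}(\psi\e))=\sum_j\int(\psi\,\partial_j\psi_0-\psi_0\,\partial_j\psi)(\chi)\,|\e|^2\,x\cdot\nabla\chi_j\dd x=0 .$$
Since $\e\dd x=\pm\partial_\vartheta x\dd\chi\dd\vartheta$, this says that $\bet$ has zero circulation along every circle $\chi=\text{const}$. Therefore $\pi_0(\chi,\vartheta)=\int_0^\vartheta\bet\cdot\partial_\vartheta x\dd\vartheta'$ is a single-valued smooth function supported in $\mathcal{S}$, and $\bet-\nabla\pi_0$ is normal to the circles. Thus
$$\bet=\nabla\pi_0+\sum_{j=1}^{d-1}\omega_j\nabla\chi_j,$$
with smooth functions $\omega_j$ supported in $\mathcal{S}$.

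\emph{Step 3: The walls.} For $i=1,2,3$, let $\mathcal{N}_i$ be the set of points of $\R^{d-1}$ with some coordinate at distance at most $i\delta^5$ from $\delta\mathbb{Z}$. For $i=1,2$, choose smooth $\zeta_i:\R^{d-1}\to[0,1]$, equal to one on $\mathcal{N}_i$, supported in $\mathcal{N}_{i+1}$, and with $|\nabla^l\zeta_i|\leq C\delta^{-5l}$ for $l\leq2$. Fix $\psi_1\in C_c^\infty(\Sigma)$ with $\psi_1(\chi)|\e|\geq1$ on $\mathcal{S}$, and put
$$\bv_\delta=(\psi_1\zeta_1)(\chi)\,\e,\qquad\widetilde\bphi_\delta=(1-\zeta_2(\chi))\bphi .$$
The set $\mathcal{S}\cap\chi^{-1}(\mathcal{N}_3)$ has measure $O(\delta^4)$, so \eqref{W1} and \eqref{W3} hold.

Finally, fix a nonnegative $\varkappa\in C_c^\infty(-1,1)$ with integral one. Define a staircase function $Y$ by $Y(0)=0$ and $Y'(\xi)=\delta^{-4}\sum_{i\in\mathbb{Z}}\varkappa(\delta^{-5}(\xi-i\delta))$. It is nondecreasing and fixes every point of $\delta\mathbb{Z}$, so $|Y(\xi)-\xi|\leq\delta$. Put
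$$\n_\delta=\sum_j\omega_jY'(\chi_j)\nabla\chi_j,\qquad\pi_\delta=\pi_0+\sum_j\omega_j\,(\chi_j-Y(\chi_j)).$$
Then $\supp\n_\delta\subset\mathcal{S}\cap\chi^{-1}(\mathcal{N}_1)$ and $\bet-\n_\delta-\nabla\pi_\delta=\sum_j(Y(\chi_j)-\chi_j)\nabla\omega_j$. This proves \eqref{W2}.
\end{proof}

\subsection{One step}
Define the step sizes, length scales, durations and amplitudes by
$$\delta_k=k^{-2/3},\qquad\rho_k=\exp\Big(-\sum_{j=1}^{k-1}\delta_j\Big),\qquad T_k=\delta_k^{14}\rho_k^2,\qquad\gamma_k^{r-1}T_k=\delta_k^{-10}.$$
Then $\rho_k\leq C\exp(-3k^{1/3})$ decays faster than any power of $k$, and $\epsilon_n:=\sum_{k\geq n}\delta_k^2\to0$. We use only indices $k\geq n$, with $n$ large and to be fixed later. In particular, $\delta_k<\frac12$ and all rescaled fields are supported in $\OO$. Until $n$ is fixed, constants are independent of $k$ and $n$. Put
$$\bphi_k=\bphi^{\rho_k},\qquad\bu_k(x)=\gamma_k\bv_{\delta_k}(x/\rho_k).$$
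Note that $\|\bphi_k\|=1$ and $\bphi_k\rightharpoonup\mathbf{0}$ in $\HH$. Let $\mathrm{L}_k$ be the nonnegative self-adjoint operator in $\HH$ associated with the form $\mu(\nabla\y,\nabla\z)+\beta(M(\bu_k)\y,\z)$ on $\V$. Let $\mathrm{S}_k=\exp(-T_k\mathrm{L}_k)$, which is a contraction.

\begin{lemma}\label{step}
If $j,k\geq n$ and $|j-k|\leq1$, then $\|\mathrm{S}_k\bphi_j-\bphi_k\|\leq C\delta_k^2$.
\end{lemma}

\begin{proof}
Write $\delta=\delta_k$ and $\rho=\rho_k$. By the spectral theorem,
$$\|\mathrm{S}_k\z-\z\|^2\leq T_k\|\mathrm{L}_k^{1/2}\z\|^2\quad(\z\in\V),\qquad\|\mathrm{L}_k^{1/2}\mathrm{S}_k\y\|^2\leq T_k^{-1}\|\y\|^2\quad(\y\in\HH).$$
Take $\z=(\widetilde\bphi_\delta)^\rho$. By \eqref{W1}, $M(\bu_k)\z=\mathbf{0}$, so $T_k\|\mathrm{L}_k^{1/2}\z\|^2=\mu T_k\|\nabla\z\|^2\leq C\delta^4$. Since $\|\bphi_k-\z\|\leq C\delta^2$, we get
\begin{equation}\label{keep}
\|\mathrm{S}_k\bphi_k-\bphi_k\|\leq C\delta^2 .
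\end{equation}
Next, let $\y\in\HH$ with $\|\y\|=1$. On the support of $(\n_\delta)^\rho$ we have $M(\bu_k)\geq\gamma_k^{r-1}I$. So the $L^2$ norm of $\mathrm{S}_k\y$ on this set is at most $(\beta\gamma_k^{r-1}T_k)^{-1/2}=\beta^{-1/2}\delta^5$. As $\mathrm{S}_k\y$ is orthogonal to gradients, \eqref{W2} gives
$$|(\mathrm{S}_k\bet^\rho,\y)|=|(\bet^\rho,\mathrm{S}_k\y)|\leq C\delta+C\delta^{-4}\delta^5 .$$
Thus $\|\mathrm{S}_k\bet^\rho\|\leq C\delta$. Finally, $\xi=\log(\rho_j/\rho_k)$ satisfies $|\xi|\leq2\delta$, and Taylor's formula gives $\|\bphi_j-\bphi_k+\xi\bet^\rho\|\leq\frac12\xi^2\|\mathcal{G}^2\bphi\|$. Combining the last two bounds with \eqref{keep} proves the lemma.
\end{proof}

\subsection{The state}
Let $t_*=T/2$ and $\sigma_k=\sum_{j\geq k}T_j$. Then $\sigma_n\leq\epsilon_n<t_*$ for large $n$. The intervals
$$I_k^-=[t_*-\sigma_k,\,t_*-\sigma_{k+1}],\qquad I_k^+=[t_*+\sigma_{k+1},\,t_*+\sigma_k]$$
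have length $T_k$ and accumulate at $t_*$. Choose $\theta_k\in C_c^\infty(\sigma_{k+1},\sigma_k)$ with $0\leq\theta_k\leq1$ and $|\theta_k'|\leq C\delta_k^{-12}T_k^{-1}$, such that $\theta_k=1$ on $(\sigma_{k+1},\sigma_k)$ outside a set of measure at most $\delta_k^{12}T_k$. Define
\begin{equation}\label{defu}
\bu(t,x)=\sum_{k\geq n}\theta_k(|t-t_*|)\,\bu_k(x).
\end{equation}
This field is smooth away from $(t_*,0)$. For $t\neq t_*$, define
$$\f=\mathcal{P}\big(\partial_t\bu-\mu\Delta\bu+(\bu\cdot\nabla)\bu+\alpha\bu+\beta|\bu|^{r-1}\bu\big).$$

\begin{lemma}\label{force}
We have $\f\in L^2(0,T;\V_{-s})$, and $\bu$ is the weak solution of \eqref{state} with $\F=\f$ and $\bu_0=\mathbf{0}$. Moreover, $\|\bu\|_{L^2(0,T;\V)}\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We have $\gamma_k=(\delta_k^{24}\rho_k^2)^{-1/(r-1)}$ and $2/(r-1)\leq1$. By \eqref{W3}, for $t\in I_k^\pm$ the expression under $\mathcal{P}$ is bounded by $Ck^C\rho_k^{-2-2/(r-1)}$. It is supported in a ball of radius $C\rho_k$. By the dual of \eqref{sob}, and since $T_k\leq\rho_k^2$,
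$$\|\f\|_{L^2(I_k^\pm;\V_{-s})}\leq Ck^C\rho_k^{-2-\frac2{r-1}}\,\rho_k^{\frac d2+s}\,\rho_k=Ck^C\rho_k^{\,s+\frac{d-2}2-\frac2{r-1}} .$$
The last exponent is positive by \eqref{super}, so these bounds decay faster than any power of $k$.

The terms of \eqref{defu} have disjoint supports in time. So each term, and each partial sum, is a smooth solution with the corresponding part of $\f$ as its force. By \eqref{stateest}, the series converges in $C([0,T];\HH)\cap\X_m$, and the norm of its sum tends to zero as $n\to\infty$. Passing to the limit in the equation completes the proof.
\end{proof}

On a closed time interval not containing $t_*$, the field $\bu$ is bounded, and so $a_\bu$ is bounded on $\V\times\V$. On such an interval \eqref{lin} and \eqref{adj} are classical linear parabolic problems. Their solutions in $L^2(\V)$ exist, are unique and continuous in $\HH$, and satisfy \eqref{energy} with a constant independent of the interval and of $n$.

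\begin{lemma}\label{prop}
Let $J$ be a finite union of consecutive intervals $I_k^\pm$ on one side of $t_*$, traversed forward or backward in time. Let $j$ and $l$ be the indices of the first and the last interval traversed. Let $\w$ start from $\bphi_j$ and solve, with zero right-hand side, \eqref{lin} in the forward case and the equation in \eqref{adj} in the backward case. Then $\|\w-\bphi_l\|\leq C\epsilon_n^{1/2}$ at the end of $J$.
\end{lemma}

\begin{proof}
A prime denotes differentiation in the direction of traversal. Let $\q\in C(J;\HH)$ start from $\bphi_j$ and solve $\q'+\mathrm{L}_k\q=\mathbf{0}$ on each $I_k^\pm\subset J$. Then $\|\q\|\leq1$. By Lemma \ref{step}, the final value $\q_{\mathrm{end}}=\mathrm{S}_l\cdots\mathrm{S}_j\bphi_j$ satisfies
\begin{equation}\label{qend}
\|\q_{\mathrm{end}}-\bphi_l\|\leq C\epsilon_n .
\end{equation}
The energy identity for $\q$ gives $2\sum_k\int_{I_k^\pm}\|\mathrm{L}_k^{1/2}\q\|^2\dd t=1-\|\q_{\mathrm{end}}\|^2\leq C\epsilon_n$. Since $M(\bu)\leq M(\bu_k)$ on $I_k^\pm$ and $|J|\leq\epsilon_n$, it follows that
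\begin{equation}\label{qsmall}
\int_J\big([\q]_{M(\bu)}^2+\|\q\|^2\big)\dd t\leq C\epsilon_n .
\end{equation}
For $t\in I_k^\pm$, put $\varpi(t)=\alpha+\beta\|M(\bu_k)-M(\bu(t))\|_\infty$. The second term vanishes where $\theta_k=1$, so its integral over $I_k^\pm$ is at most $C\gamma_k^{r-1}\delta_k^{12}T_k=C\delta_k^2$. Hence $\int_J\varpi\dd t\leq C\epsilon_n$.

In both the forward and the backward case, $\y=\w-\q$ starts from zero and satisfies
$$\tfrac12(\|\y\|^2)'+a_\bu(\y,\y)\leq\varpi\|\q\|\|\y\|+\int_\OO|\bu|\big(|\q||\nabla\y|+|\y||\nabla\q|\big)\dd x .$$
Because $|\bu|^2\leq1+|\bu|^{r-1}$, the last integral is at most
$$c_0\big([\y]_{M(\bu)}^2+\|\y\|^2\big)+C\big([\q]_{M(\bu)}^2+\|\q\|^2\big).$$
Also $\varpi\|\q\|\|\y\|\leq\varpi(1+\|\y\|^2)$. Now \eqref{garding}, \eqref{qsmall} and Gronwall's inequality give $\sup_J\|\y\|^2\leq C\epsilon_n$. Together with \eqref{qend}, this proves the lemma.
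\end{proof}

\begin{proof}[Proof of Theorem \ref{ill}]
Fix $n$ so large that the bound in Lemma \ref{prop} is at most $\frac18$. By Lemma \ref{force} and \eqref{energy}, we may also assume the following. On any closed interval not containing $t_*$, the solution of the adjoint equation with zero terminal value and source $\bu+\A\bu$ has norm at most $\frac18$ in $\HH$ at all times. Put $t_\pm=t_*\pm\sigma_n$ and
$$\bu^f=-\bphi_n,\qquad\bu_d(t)=-\mathbf{1}_{(t_+,T)}(t)\,(\mu\A+\alpha)\bphi_n .$$

\emph{Optimality.} The field $\bu$ is the state of the control $\U^*=0$. Define $\g$, $\p_T$ and $\ell$ as in Section \ref{sec4}, with $\bu^*=\bu$. Since $\Theta$ is constant, \eqref{diff} and \eqref{energy} give a number $\kappa>0$ such that $|\ell(\bu_\U-\bu)|\leq\kappa\|\U\|_{L^1(0,T;\HH)}$ for all controls $\U$. With this $\kappa$ in $h$, \eqref{expand} yields
$$\mathscr{J}(\U)-\mathscr{J}(0)\geq\tfrac12\|\U\|_{L^2(0,T;\HH)}^2 .$$
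So $(\bu,0)$ is the unique optimal pair.

\emph{Proof of (a).} Let $\p$ be a weak solution. On $(t_+,T)$ we have $\bu=\mathbf{0}$ and $\g=(\mu\A+\alpha)\bphi_n$, while $\p_T=\bphi_n$. Hence $\p=\bphi_n$ on $[t_+,T]$. On $(t_*,t_+)$ the source is $\bu+\A\bu$. By linearity, Lemma \ref{prop} and the choice of $n$,
$$(\p(t_*+\sigma_{k+1}),\bphi_k)\geq\tfrac34\qquad\text{for all }k\geq n .$$
Since $\bphi_k\rightharpoonup\mathbf{0}$, the function $\p(t)$ has no strong limit as $t\downarrow t_*$. If \eqref{ee} held, then $\|\p(\cdot)\|$ would be continuous, and the weakly continuous function $\p$ would be strongly continuous. This proves (a).

\emph{Proof of (b).} For $j\geq n$, let $t_j=t_*-\sigma_{j+1}$. Let $\p_j$ solve the homogeneous adjoint equation on $[0,t_j]$ with $\p_j(t_j)=\bphi_j$, and put $\p_j=\mathbf{0}$ on $(t_j,T]$. By \eqref{energy}, $\mathcal{E}_{M(\bu)}(\p_j)\leq C$. For all $t$ and all $\z\in\E$,
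$$(\p_j(t),\z)+\int_t^Ta_\bu(\z,\p_j)\dd t'=\mathbf{1}_{[0,t_j]}(t)\,(\bphi_j,\z)\longrightarrow0 .$$
By Lemma \ref{comp}, a subsequence converges to a weak solution $\widehat\p$ of \eqref{adj} with $\g=\mathbf{0}$ and $\p_T=\mathbf{0}$. Lemma \ref{prop} gives $(\p_j(t_-),\bphi_n)\geq\frac78$, so $\widehat\p(t_-)\neq\mathbf{0}$. By weak continuity, $\widehat\p$ is nonzero on an interval.

Let $\p$ be the solution given by Theorem \ref{main}. Then $\p+\xi\widehat\p$ is a weak solution for every $\xi\in\R$. In the present problem \eqref{pmp} means $\|\p(t)\|\leq\kappa$ a.e., and this fails for $\p+\xi\widehat\p$ when $|\xi|$ is large.

\emph{Proof of (c).} Take the direction
$$\W(t)=\mathbf{1}_{(0,t_-)}(t)\,t_-^{-1}\big(\bphi_n+t(\mu\A+\alpha)\bphi_n\big).$$
Suppose that $(\bu_{\tau\W}-\bu)/\tau\to\w$ in $C([0,T];\HH)$ as $\tau\downarrow0$. By \eqref{quot} and Lemma \ref{comp}, $\w$ is a weak solution of \eqref{lin} with source $\W$ and $\w(0)=\mathbf{0}$. Hence $\w(t)=(t/t_-)\bphi_n$ on $[0,t_-]$. Lemma \ref{prop} then gives $(\w(t_k),\bphi_k)\geq\frac78$ for all $k\geq n$. As in (a), this contradicts the continuity of $\w$ at $t_*$.
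\end{proof}

Theorems \ref{main}, \ref{wp} and \ref{ill} together give the thresholds.

\begin{corollary}\label{sharp}
Consider the following assertion: for every problem \eqref{P} with data of class $s$ and $h$ as in Hypothesis \ref{hyp}, and for every optimal pair, the adjoint system has a unique weak solution, which belongs to $C([0,T];\HH)$ and satisfies \eqref{pmp}.
\begin{enumerate}
\item[(i)] For $d=2$, $r\geq1$ and $0\leq s\leq1$, it is true if and only if $s(r-1)\leq2$.
\item[(ii)] For $d=3$, $r>3$ and $s=0$, it is true if and only if $r\leq5$.
\end{enumerate}
\end{corollary}

\begin{remark}
1. The cost $h$ in Theorem \ref{ill} satisfies the coercivity and growth assumptions of \cite{Mo}. Its nonsmooth part serves only to make the state \eqref{defu} optimal. We do not claim a counterexample with a purely quadratic control cost.

2. The proof of discontinuity in Theorem \ref{ill}(a) uses the equation only on $(t_*,T]$. It therefore excludes every solution in $C([0,T];\HH)\cap L^2(0,T;\V)$, whether or not the weighted integral in Definition \ref{weak} is finite.

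3. In three dimensions, we have not decided the well-posedness of \eqref{adj} in the remaining cases with $(2s+1)(r-1)\leq4$, namely those with $s>0$ or $r=3$. Theorem \ref{main} holds in these cases too, under \eqref{range}.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} F. Abergel and R. Temam, On some control problems in fluid mechanics, \emph{Theoret. Comput. Fluid Dyn.} \textbf{1} (1990), 303--325.

\bibitem{AO} S. N. Antontsev and H. B. de Oliveira, The Navier-Stokes problem modified by an absorption term, \emph{Appl. Anal.} \textbf{89} (2010), 1805--1825.

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CP} L. A. Caffarelli and I. Peral, On $W^{1,p}$ estimates for elliptic equations in divergence form, \emph{Comm. Pure Appl. Math.} \textbf{51} (1998), 1--21.

\bibitem{CV} V. V. Chepyzhov and M. I. Vishik, \emph{Attractors for Equations of Mathematical Physics}, Amer. Math. Soc., 2002.

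\bibitem{Fan} K. Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} \textbf{39} (1953), 42--47.

\bibitem{FHR} C. L. Fefferman, K. W. Hajduk and J. C. Robinson, Simultaneous approximation in Lebesgue and Sobolev norms via eigenspaces, \emph{Proc. London Math. Soc.} \textbf{125} (2022), 759--777.

\bibitem{Fu} A. V. Fursikov, \emph{Optimal Control of Distributed Systems. Theory and Applications}, Amer. Math. Soc., 2000.

\bibitem{GM1} S. Gautam and M. T. Mohan, On the convective Brinkman-Forchheimer equations, arXiv:2412.20940.

\bibitem{GM2} S. Gautam and M. T. Mohan, A verification theorem for an optimal control problem governed by the convective Brinkman-Forchheimer equations, arXiv:2606.27312.

\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman-Forchheimer equations, \emph{J. Differential Equations} \textbf{263} (2017), 7141--7161.

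\bibitem{KZ} V. K. Kalantarov and S. Zelik, Smooth attractors for the Brinkman-Forchheimer equations with fast growing nonlinearities, \emph{Commun. Pure Appl. Anal.} \textbf{11} (2012), 2037--2054.

\bibitem{KC} K. Kinra and F. Cipriano, Optimal control problem associated with three-dimensional critical convective Brinkman-Forchheimer equations, arXiv:2601.15242.

\bibitem{KM} E. Kopeck\'a and V. M\"uller, A product of three projections, \emph{Studia Math.} \textbf{223} (2014), 175--186.

\bibitem{Li} J.-L. Lions, \emph{Quelques m\'ethodes de r\'esolution des probl\`emes aux limites non lin\'eaires}, Dunod, 1969.

\bibitem{MS} B. Misra and E. C. G. Sudarshan, The Zeno's paradox in quantum theory, \emph{J. Math. Phys.} \textbf{18} (1977), 756--763.

\bibitem{Mo} M. T. Mohan, Optimal control problems governed by two dimensional convective Brinkman-Forchheimer equations, arXiv:2101.11293.

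\bibitem{SZ} D. Stone and S. Zelik, The non-autonomous Navier-Stokes-Brinkman-Forchheimer equation with Dirichlet boundary conditions: dissipativity, regularity, and attractors, arXiv:2210.05580.

\bibitem{Ta} L. Tartar, Interpolation non lin\'eaire et r\'egularit\'e, \emph{J. Funct. Anal.} \textbf{9} (1972), 469--489.

\end{thebibliography}

\end{document}
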